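# Monte Carlo fictitious play: exact conditions for termination and sharp worst-case running times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo fictitious play (MCFP) searches for a pure Nash equilibrium (NE) by replying to a single sample from history. Kiatsupaibul et al. (2024) showed that in identical interest games it finds a pure NE, and eventually an optimal one, provided that each iteration uses an auxiliary tree game with probability α > 0. They left open termination for α = 0, the expected number of iterations, and the extension to other games. We address all three questions. For every α ∈ [0,1], we characterize the finite games in which MCFP terminates with probability one. These always include the identical interest games. For identical interest games with n ≥ 3 players and at most m actions each, we also determine the worst-case expected running times. If α > 0, finding an optimal pure NE takes $\Theta(\alpha^{-n}m^{2n-2})$ iterations, with absolute constants. If α = 0, termination takes $\exp(\rho_n^{(1+o(1))nm})$ iterations as m → ∞, where $\rho_3$ is the golden ratio and $\rho_n$ increases to 2.

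*Key words:* equilibrium computation, fictitious play, pure Nash equilibria, identical interest games, hitting times

## 1. Introduction

A discrete optimization problem becomes an identical interest game once its variables are divided among players who share the objective. The pure Nash equilibria (NE) are then the coordinatewise local optima. A learning procedure is useful here if its iterations are cheap and it delivers a pure NE in a number of iterations that can be bounded.

Fictitious play (Brown 1951) approaches the set of mixed equilibria of such games (Monderer and Shapley 1996), but each iteration averages over all profiles of the opponents. Lambert et al. (2005) replace this average by a growing sample, and Swenson et al. (2017) use one new sample per iteration. Their guarantees also concern mixed equilibria. Sampling from a bounded memory leads to pure NE in weakly acyclic games (Young 1993), and related bounded-memory processes lead to minimal sets closed under best replies (Hurkens 1995). Kaniovski and Young (1995) study sampling from the entire history in perturbed 2 × 2 games.

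Our starting point is Kiatsupaibul et al. (2024), who build on the algorithm of Dolinskaya et al. (2016) for dynamic programs. Their mixed Monte Carlo fictitious play (MCFP-M) computes replies in an auxiliary tree game with probability α, and in the original game otherwise. The extremes α = 1 and α = 0 are called MCFP-I and MCFP-O. Their main result, Theorem 2, states that for identical interest games and α > 0, the algorithm terminates with probability one and, if left running, finds an optimal pure NE. The underlying idea, which we also use, is that tree players off the drawn path randomize. For α = 0 they prove termination only in coordination games. They ask whether it holds in all identical interest games, how many iterations are expected, and which other games can be treated.

We obtain the following results for the same algorithm.

(i) MCFP-O terminates with probability one if and only if every product set closed under best replies contains a pure NE (Theorem 1). In particular, it terminates in every identical interest game.

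(ii) For α > 0, an analogous condition on a smaller family of sets is necessary and sufficient (Theorem 3). It holds, for example, in every two-player game that has a pure NE.

(iii) In identical interest games with n players, at most m actions each, and α > 0, an optimal pure NE is found in $O(\alpha^{-n}m^{2n-2})$ expected iterations, with an exponential tail. For all n ≥ 3, m ≥ 2 and α ∈ (0,1], this is tight up to an absolute constant (Theorem 4).

(iv) For α = 0 and n ≥ 3, the worst-case expected termination time in these games is doubly exponential in m. We find the constant in the top exponent as m → ∞ (Theorem 2).

Thus the tree is unnecessary for termination in identical interest games, but it matters greatly for speed. With three players and fixed α > 0, it reduces a doubly exponential worst case to $O(m^4)$. Result (iii) also shows that an estimate inside the earlier proof needs correction (Remark 1). Our proofs do not rely on that proof.

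The closest lower bounds concern unsampled fictitious play. They are exponential for two players (Panageas et al. 2023) and doubly exponential in the number of players (Anagnostides et al. 2026). For (iv) we borrow from these papers the device of a long path with increasing utilities. The cause of delay differs: there it is accumulated payoff, and here it is the rarity of sampling several rare actions together.

All our bounds concern MCFP itself and count iterations until an equilibrium is first produced. We make no claim about convergence of empirical frequencies.

Section 2 treats games in strategic form. Section 3 describes the algorithm on the tree, Section 4 analyzes it, and Section 5 concludes.

## 2. MCFP on games in strategic form

Consider a finite game with players $1,\dots,n$, where $n\ge2$. Player $i$ has an action set $\mathcal X_i$ of size $m_i\le m$, where $m\ge 2$, and a utility function $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. A *best reply* of player $i$ to a profile $\mathbf x$ maximizes $u_i(\cdot,\mathbf x_{-i})$. A *pure NE* is a profile in which every action is a best reply. The game has *identical interests* if every $u_i$ equals a common $u$. A maximizer of $u$ is then an *optimal* pure NE.

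**MCFP in strategic form (MCFP-O).** All counts $S_i(a)$ start at zero. Iteration $k$ has three steps.

- **Step O.1** *Draw.* Independently, each player $i$ draws $a$ with probability $S_i(a)/(k-1)$, or uniformly if $k=1$. Call the resulting profile $\mathbf p_D$.
- **Step O.2** *Reply.* Independently, each player chooses uniformly among the best replies to $\mathbf p_D$. Call the resulting profile $\mathbf p_R$.
- **Step O.3** *Update.* Each player adds one to the count of the chosen reply.

The algorithm terminates at the first iteration $T$ in which $\mathbf p_R$ is a pure NE. In the analysis we let the process continue after $T$.

We use the following standard martingale estimates throughout.

**Lemma 1.** *Let $(\mathcal G_k)$ be a filtration, let $\xi_k\in\{0,1\}$ be $\mathcal G_{k+1}$-measurable, and put $\Sigma_t=\sum_{k\le t}\xi_k$.*

*(a) Suppose $p_k$ is $\mathcal G_k$-measurable and $0\le p_k\le E[\xi_k\mid\mathcal G_k]$. For $\epsilon\in(0,1]$ and $z>0$, with probability at least $1-e^{-z}$,*
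$$\Sigma_t\ge(1-\epsilon/2)\sum_{k\le t}p_k-z/\epsilon\quad\text{for all }t.$$

*(b) Suppose $E[\xi_k\mid\mathcal G_k]\le p\le1$ for all $k$, and let $w>p$. Then*
$$P(\exists t:\Sigma_t>wt)\le \frac pw,\qquad P(\exists t\ge t_0:\Sigma_t>wt)\le\frac{p}{t_0(w-p)^2}.$$

*Proof of Lemma 1.* Since $1-e^{-\epsilon}\ge\epsilon-\epsilon^2/2$, the process $\exp\big((\epsilon-\epsilon^2/2)\sum_{k\le t}p_k-\epsilon\Sigma_t\big)$ is a nonnegative supermartingale starting at one. It exceeds $e^z$ with probability at most $e^{-z}$, which gives (a). For (b), couple the $\xi_k$ below independent Bernoulli($p$) variables. The running averages of these variables form a reversed martingale. Apply Doob's maximal inequality to the averages and to their squared deviations from $p$. ■

Taking $\epsilon=1/2$ in (a) shows that $K$ trials, each with conditional success probability at least $p$, yield at least $pK/2$ successes except with probability $e^{-pK/8}$.

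### 2.1. Termination

The next notion is the version for pure beliefs of the sets closed under rational behavior of Basu and Weibull (1991).

**Definition 1.** A *box* is a nonempty product set $Z=\prod_iZ_i\subseteq\mathcal X$. It is *closed* if, for every $\mathbf x\in Z$ and every $i$, all best replies of player $i$ to $\mathbf x$ lie in $Z_i$.

**Theorem 1.** *In a finite game, MCFP-O terminates with probability one if and only if every closed box contains a pure NE. In that case $P(T>k)$ decays exponentially in $k$. The condition holds in every identical interest game.*

*Proof of Theorem 1.* The first draw lies in any given closed box with positive probability, and then all later draws and replies stay in that box. This proves necessity. With identical interests, a maximizer of $u$ over a closed box is a pure NE, which proves the last assertion.

For sufficiency, put $L=n(m-1)$ and $b=2m(L+2)$. Define the nondecreasing sequence
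$$e_t=1\quad(t\le0),\qquad e_t=1+e_{t-1}+\dots+e_{t-n+1}\quad(t\ge1).$$
Fix a positive integer $K$ and divide the first $(L+2)K$ iterations into epochs $0,\dots,L+1$ of length $K$.

Condition on epoch 0. Each player has an action with count at least $K/m$. Choose one for each player, give these actions the indices $0,-1,\dots,1-n$, and let them form a box with one element. While the box is not closed, enlarge it by one action that is a best reply to one of its profiles. Give the added actions the indices $1,2,\dots$. After at most $L$ additions we have a closed box, which contains a pure NE $\mathbf x$.

Call the action of index $t$ *secured* if its count at the end of epoch $\max\{t,0\}$ is at least $(L+2)Kb^{-e_t}$. It is then drawn with probability at least $b^{-e_t}$ in every iteration of the later epochs. The initial actions are secured.

Let $t\ge1$ and suppose that all actions of smaller index are secured. Action $t$ is a best reply to $n-1$ actions with distinct indices below $t$. In each iteration of epoch $t$, it is therefore chosen with conditional probability at least
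$$m^{-1}b^{-(e_{t-1}+\dots+e_{t-n+1})}=2(L+2)b^{-e_t}.$$
Put $\delta=b^{-3e_L}$. By Lemma 1, action $t$ is secured except with probability $e^{-\delta K/8}$.

Suppose finally that all the actions are secured. In each iteration of the last epoch, $\mathbf x$ is drawn with probability at least $b^{-(e_L+\dots+e_{L-n+1})}\ge b^{-2e_L}$. It is then repeated as the reply with probability at least $m^{-n}\ge b^{-e_L}$, since $e_L\ge e_1=n$. Hence
$$P\big(T>(L+2)K\big)\le(L+1)e^{-\delta K/8}.\tag{1}$$
This proves sufficiency and the exponential decay. ■

### 2.2. The number of iterations

For $n\ge3$, let $\rho_n$ be the positive solution of $\rho^{-1}+\dots+\rho^{-(n-1)}=1$. Then $\rho_3=(1+\sqrt5)/2$, and $\rho_n$ increases to 2.

**Theorem 2.** *Consider MCFP-O with $n\ge3$ players and at most $m$ actions each.*

*(i) If every closed box contains a pure NE, then $E[T]\le(2nm^2)^{3\rho_n^{nm}}$.*

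*(ii) There are absolute constants $m_0$ and $c_0>0$ such that, for all $n\ge3$ and $m\ge m_0$, some identical interest game with a unique pure NE satisfies*
$$P\Big(T\ge\exp\big(\rho_n^{\,n(m-m_0)}\big)\Big)\ge c_0.$$

*Consequently, the largest value of $E[T]$ over identical interest games is $\exp(\rho_n^{(1+o(1))nm})$ as $m\to\infty$, uniformly in $n\ge3$.*

The constant $m_0$ in our proof is very large, and we have not tried to reduce it. In the game for (ii), each new action is discovered only when the preceding $n-1$ new actions are drawn together. The main difficulty is to keep the early links of this chain rare forever without creating another pure NE.

*Proof of Theorem 2.* Write $\rho=\rho_n$. For (i), keep the notation of the preceding proof. Summing (1) gives
$$E[T]\le(L+2)\big(1+8(L+1)/\delta\big)\le b^{3e_L+2}.$$
The numbers $f_t=e_t+1/(n-2)$ satisfy $f_t=f_{t-1}+\dots+f_{t-n+1}$ for $t\ge1$, and $f_t\le2$ for $t\le0$. By induction, $f_t\le2\rho^{t+n-2}$ for $t\ge2-n$. Thus $3e_L+2\le6\rho^{nm-2}+2\le3\rho^{nm}$. Since $b\le2nm^2$, part (i) follows.

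We prove (ii) in five steps.

*Step 1: the game.* Put $\theta=1/8$, $r=\theta^{-10}$, $m_0=r^2+r+4$ and $h=m-r^2-r\ge4$. From now on let $L=nh$. Players 2 and 3 have *base actions* $1,\dots,r$. Every other player has the single base action 0. A *label* is a pair $\sigma=(j,l)\in\{1,\dots,r\}^2$.

For $t=1,\dots,L$, the player congruent to $t$ modulo $n$ has actions $a_t^\sigma$ of *rank* $t$. For $t\le3$ these are $r^2$ distinct actions. For $t\ge4$ they all denote one action $a_t$. Each player has at most $m$ actions.

Let $\mathbf s^0(\sigma)=(0,j,l,0,\dots,0)$. Obtain $\mathbf s^t(\sigma)$ from $\mathbf s^{t-1}(\sigma)$ by switching the appropriate player to $a_t^\sigma$. The profiles $\mathbf s^t(\sigma)$ with $t\ge1$ form the *staircase*. Set $u(\mathbf s^t(\sigma))=t$ on the staircase. Elsewhere, let $u$ be minus the number of players using non-base actions.

A profile of base actions is some $\mathbf s^0(\sigma)$, and player 1 can improve it. Any other profile off the staircase is improved by replacing a non-base action with a base action. Staircase profiles with $t<L$ can also be improved. So the only pure NE is $\mathbf s^L(\sigma)$, which does not depend on $\sigma$ and contains $a_L$.

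Best replies have a simple form. If player $i$ can complete $\mathbf x_{-i}$ to a staircase profile, then every best reply does so. Otherwise the best replies are exactly the base actions of player $i$.

*Step 2: caps on the frequencies.* Define $g_t=0$ for $t\le1$, $g_2=5$, $g_3=21$, and
$$g_t=g_{t-1}+\dots+g_{t-n+1}-(t-3)\qquad(t\ge4).$$
Then $g_4=25$. By induction, $g_t>g_{t-1}$ and $g_t\ge t+3$ for $t\ge2$. For $t\ge n+1$ we have $\sum_{j=1}^{n-1}(t-j)\ge2t-3$, and hence
$$g_t-t\ge\sum_{j=1}^{n-1}\big(g_{t-j}-(t-j)\big).$$
It follows that $g_t-t\ge\rho^{t-n}$ for all $t\ge2$. In particular,
$$g_L\ge\rho^{n(h-1)}\ge\rho^{n(m-m_0)}.\tag{2}$$

Assign *caps* to actions as in the middle column below. The base action 0 has no cap.

| Action | Cap | Bound on the probability of being the reply |
|---|---|---|
| base action of player 2 or 3 | $\theta^9$ | $\theta^{10}+\theta^{17}$ |
| $a_1^\sigma$ | $\theta^{17}$ | $4\theta^{18}$ |
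| $a_2^\sigma$ | $\theta^{25}$ | $4\theta^{26}$ |
| $a_3^\sigma$ | $\theta^{41}$ | $4\theta^{42}$ |
| $a_t$, $t\ge4$ | $\theta^{g_t}$ | $2\theta^{g_t+t-3}$ |

*Step 3: if every drawing probability respects its cap, then the last column holds.* Write $\mathbf x$ for the draw.

A given base action of player 2 or 3 is chosen in the tie among base actions with probability at most $1/r=\theta^{10}$. For it to complete a staircase profile, player 1 must draw one particular action of rank 1, determined by the draw of the other player in $\{2,3\}$. This has probability at most $\theta^{17}$.

For $\sigma=(j,l)$:

- the reply $a_1^\sigma$ requires $x_2\in\{j,a_2^\sigma\}$ and $x_3\in\{l,a_3^\sigma\}$, which has probability at most $2\theta^9\cdot2\theta^9$;
- the reply $a_2^\sigma$ requires $x_1\in\{a_1^\sigma,a_{n+1}\}$ and $x_3\in\{l,a_3^\sigma\}$, which has probability at most $2\theta^{17}\cdot2\theta^9$;
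- the reply $a_3^\sigma$ requires $x_1\in\{a_1^\sigma,a_{n+1}\}$ and $x_2\in\{a_2^\sigma,a_{n+2}\}$, which has probability at most $2\theta^{17}\cdot2\theta^{25}$.

Since $r^2=\theta^{-20}$, the total drawing probability of the actions of rank $j$ is at most $\theta^{g_j}$ for every $j$. For $t\ge4$, the reply $a_t$ must complete some $\mathbf s^{t'}(\sigma)$ with $t\le t'\le t+n-1$. For a fixed $t'$, the probability of this is at most
$$\prod_{t'-n<j\le t',\ j\ne t}\theta^{g_j}.$$
The product equals $\theta^{g_t+t-3}$ when $t'=t$, and each increase of $t'$ multiplies it by at most $\theta$. Summing over $t'$ gives the last row.

*Step 4: a favorable start.* Let $k_0$ be a large absolute constant. We claim that, with probability bounded below by an absolute constant, after iteration $k_0$ every capped frequency is at most half its cap and no action of rank at least 2 has been played.

Give base actions level 0 and actions of rank $t$ level $\lceil t/n\rceil$. Levels within a staircase profile differ by at most one. In iteration 1, the levels drawn by players 1, 2 and 3 differ pairwise by at least two with probability at least
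$$(h-1)(h-2)(h-3)/m^3\ge m_0^{-3}.$$
In that event no player can reach the staircase, so all replies are base actions.

In iterations $2,\dots,k_0$, require player 1 to draw 0. The other players then keep replying with uniformly chosen base actions. Thus the draw is always some $\mathbf s^0(\sigma)$, and player 1 replies $a_1^\sigma$. Require also that the replies of players 2 and 3 cycle through $1,\dots,r$ and that, from iteration $r+2$ on, the drawn label cycles through all labels. Each iteration meets these requirements with conditional probability at least $k_0^{-3}r^{-2}$.

At the end, each capped base action has count at most $k_0/r+2$, and each $a_1^\sigma$ has count at most $k_0/r^2+r+1$. The claim follows for large $k_0$.

*Step 5: the caps persist.* Condition on such a start. For each capped action, count its replies after iteration $k_0$, up to and including the first iteration after which some frequency exceeds its cap. Step 3 bounds the conditional probability of every counted reply.

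Consider an action in one of the first four rows, with cap $w$. Its reply probability is at most $w/2$. To exceed the cap after $k$ further iterations, it needs more than $w(k+k_0/2)$ replies, which forces $k\ge wk_0/2$. By Lemma 1(b), this has probability at most $4/(k_0w^2)$. There are $2r+3r^2$ such actions, so we may fix $k_0$ to make the total at most $1/7$.

For $t\ge4$, the action $a_t$ starts with count zero. Lemma 1(b) bounds its probability of exceeding the cap by $2\theta^{t-3}$, and these bounds sum to at most $2/7$.

With conditional probability at least $4/7$, therefore, no cap is ever exceeded. The count of $a_L$ is then zero after every iteration $k<\theta^{-g_L}$. Hence $T\ge8^{g_L}$, and (2) completes the proof. ■

## 3. MCFP on the auxiliary tree game

We now recall the construction of Kiatsupaibul et al. (2024), allowing different players to have different utilities.

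A *node* of depth $d\in\{0,\dots,n-1\}$ is a sequence $v\in\mathcal X_1\times\dots\times\mathcal X_d$. It belongs to player $d+1$. The *root* is the empty sequence, and a node *lies on* a profile if it is a prefix of that profile. A *tree policy* $\mathbf y$ assigns an action to every node. Following $\mathbf y$ from the root produces a profile $\pi(\mathbf y)$. Starting with the prefix $(v,a)$ and then following $\mathbf y$ produces a profile $\pi(\mathbf y;v,a)$. If $v$ lies on $\pi(\mathbf y)$ and belongs to player $i$, a *tree best reply* of $v$ is an action $a$ maximizing $u_i(\pi(\mathbf y;v,a))$.

**Mixed MCFP with parameter α ∈ [0,1] (MCFP-M).** All weights $H_v(a)$ start at zero. Iteration $k$ has the following steps.

- **Step M.1** *Draw.* Independently, each node $v$ draws $a$ with probability $H_v(a)/(k-1)$, or uniformly if $k=1$. This gives a tree policy $\mathbf y$. Put $\mathbf p_D=\pi(\mathbf y)$.
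- **Step M.2** *Mix.* An independent coin selects Step M.3 with probability α, and Step M.4 otherwise.
- **Step M.3** *Tree iteration.* For each $i$, the node of player $i$ on $\mathbf p_D$ independently chooses a uniformly random tree best reply $\hat y_i$ and adds one to its weight. Every other node spreads one unit of weight equally over its actions. The profile $\mathbf p_R$ uses $\hat y_1,\hat y_2,\dots$ up to and including the first one that differs from $\mathbf p_D$. Any remaining coordinates are independent and uniform.
- **Step M.4** *Structured iteration.* Form $\mathbf p_R$ as in Step O.2. Every node of player $i$ adds one to the weight of player $i$'s reply.

Again $T$ is the first iteration in which $\mathbf p_R$ is a pure NE. With identical interests, $T^*$ is the first iteration of the unstopped process in which $\mathbf p_R$ is optimal, so $T\le T^*$. For α = 0 the process is MCFP-O.

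The probabilities in Step M.1 are those in formula (4) of Kiatsupaibul et al. (2024). Their implementation samples only the nodes it needs. This gives the same process, because the alternative paths it examines lie in disjoint subtrees. Their pseudocode names $\mathbf p_R$ in the tree update. We follow their definition of the counts, which credits each reply to the node on $\mathbf p_D$ that computed it.

## 4. Analysis of MCFP-M

### 4.1. Termination

Randomization off the drawn path lets the process escape from some closed boxes. The next definition identifies the traps that remain.

**Definition 2.** A *cylinder* is a box of the form
$$Z=\{x_1\}\times\dots\times\{x_d\}\times A\times\mathcal X_{d+2}\times\dots\times\mathcal X_n,\qquad0\le d\le n-1.$$
It is *tree-closed* if, for every $\mathbf y$ with $\pi(\mathbf y)\in Z$ and every $i$, all tree best replies of player $i$'s node on $\pi(\mathbf y)$ lie in $Z_i$.

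The *constant policy* of a profile $\mathbf x$ assigns $x_i$ to every node of player $i$. Its tree best replies are the ordinary best replies to $\mathbf x$. Hence every tree-closed cylinder is a closed box.

**Theorem 3.** *Let $0<\alpha\le1$. In a finite game, MCFP-M terminates with probability one if and only if every tree-closed cylinder contains a pure NE. In that case $P(T>k)$ decays exponentially in $k$.*

*Proof of Theorem 3.* Let $Z$ be a tree-closed cylinder as in Definition 2. While $\mathbf p_D\in Z$, the node $(x_1,\dots,x_d)$ and its ancestors lie on $\mathbf p_D$. In either kind of iteration they gain weight only on actions allowed by $Z$, and $\mathbf p_R\in Z$. A first draw in $Z$ therefore confines the process to $Z$. This proves necessity.

For sufficiency, call a nonempty set $Y\subseteq\mathcal X$ *δ-charged at time $K$* if, after iteration $K$,
$$H_{(x_1,\dots,x_{i-1})}(x_i)\ge\delta K\quad\text{for all }\mathbf x\in Y\text{ and all }i.$$
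We claim that then, except with conditional probability $Ce^{-cK}$, either $T\le3K$ or a strictly larger set is $\delta'$-charged at time $3K$. All constants in this proof are positive and depend only on the game, α and δ.

Let $v$ be the deepest node lying on every profile of $Y$. Call $v$ and its ancestors the *stem*. Let $A$ be the set of actions that profiles of $Y$ take at $v$, and let $Z\supseteq Y$ be the cylinder determined by $v$ and $A$.

During iterations $K+1,\dots,3K$, each profile of $Y$ is drawn with conditional probability at least $(\delta/3)^n$. Every node outside the stem is avoided by some profile of $Y$. It therefore receives a uniform increment with conditional probability at least $\alpha(\delta/3)^n$ per iteration. By Lemma 1, except with exponentially small probability, every action at every such node has weight at least $c_1K$ at time $2K$. During iterations $2K+1,\dots,3K$, every tree policy with $\pi(\mathbf y)\in Z$ is then drawn with conditional probability at least $c_2$.

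If $Z$ contains a pure NE $\mathbf x$, drawing its constant policy yields $\mathbf p_R=\mathbf x$ with probability at least $m^{-n}$. So $T\le3K$ except with exponentially small probability.

Otherwise $Z$ is not tree-closed. For some policy with $\pi(\mathbf y)\in Z$, a node $w$ on $\pi(\mathbf y)$ has a tree best reply $a$ not allowed by $Z$. This node is in the stem, since $Z$ does not restrict deeper nodes. By Lemma 1, $H_w(a)\ge c_3K$ at time $3K$ except with exponentially small probability. Take any profile beginning with $(w,a)$. It is outside $Y$, and its nodes after $w$ are outside the stem. Adding it to $Y$ gives a $\delta'$-charged set, which proves the claim.

At any time $K$, following a heaviest action from each node gives a $(1/m)$-charged singleton. A nonempty set of profiles cannot grow $|\mathcal X|$ times. Repeated use of the claim therefore gives $P(T>3^{|\mathcal X|}K)\le C'e^{-c'K}$. ■

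A game is *weakly acyclic under best replies* if from every profile some sequence of unilateral moves to best replies reaches a pure NE. Identical interest games and potential games have this property.

**Corollary 1.** *MCFP-M terminates with probability one, and $E[T]<\infty$, in each of the following cases.*

*(i) The game is weakly acyclic under best replies, and $\alpha\in[0,1]$.*

*(ii) The game has two players and a pure NE, and $\alpha\in(0,1]$.*

*(iii) The game has two players and a pure NE, one player has two actions, and $\alpha=0$.*

*Proof of Corollary 1.* Moves to best replies cannot leave a closed box, so (i) follows from Theorems 1 and 3.

Now let $Z$ be a closed box in a two-player game. If $Z_i=\{x_i\}$ for some $i$, then $x_i$ together with any best reply to it is a pure NE in $Z$. If $Z_i=\mathcal X_i$ for some $i$, then $Z$ contains every pure NE. Every cylinder has one of these two forms, which proves (ii). When one player has two actions, so does every box, which proves (iii). ■

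**Example 1.** The two termination conditions differ. Take matching pennies with payoffs 1 and 2, and give each player a third action. Both players receive 1 if both choose it, and 0 if exactly one does. The game has a pure NE, so MCFP-M terminates for every α > 0. The original 2 × 2 block is a closed box without a pure NE, so MCFP-O fails with positive probability. ◁

### 4.2. Finding an optimal pure NE

We come to the main result. Put
$$\Lambda=\alpha^{-n}m^{2n-2}.$$

**Theorem 4.** *There are absolute constants $\eta>0$ and $\Lambda_0$ such that the following hold for all $0<\alpha\le1$ and $m\ge2$.*

*(i) In every identical interest game with $n\ge2$ players and at most $m$ actions each, and for every integer $K\ge0$,*
$$P(T^*>K)\le10\,e^{-\eta K/\Lambda}.$$

*(ii) If $n\ge3$ and $\Lambda\ge\Lambda_0$, then some identical interest game with $n$ players and $m$ actions each has $P(T^*>\Lambda/200)\ge1/32$.*

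*Consequently, for $n\ge3$, the largest value of $E[T^*]$ over these games lies between two positive absolute multiples of $\Lambda$.*

For (i), we locate a node on an optimal profile that is visited often while the later nodes on that profile are visited geometrically less often. Those later nodes receive enough uniform weight for the optimal continuation to be drawn. The geometric decay keeps the total loss to a constant factor.

*Proof of Theorem 4(i).* Fix an optimal profile $\mathbf x^*$ and let $v_d=(x_1^*,\dots,x_d^*)$. Let $q_d(k)$ be the probability, given the past, that $v_d$ draws $x_{d+1}^*$ in iteration $k$. Put $Q_d(k)=\prod_{j=d}^{n-1}q_j(k)$, with $Q_n(k)=1$.

In iteration $k$, let $D_k$ be the length of the longest common prefix of $\mathbf p_D$ and $\mathbf x^*$. Let $I_k$ indicate a tree iteration, and let $G_k$ indicate that $\mathbf p_R$ is optimal. We may generate the replies $\hat y_i$ before tossing the coin and discard them in structured iterations. Call iteration $k$ *faithful* if $\hat y_i=x_i^*$ for all $i\le D_k$. Let $F_{d,k}$ indicate that $D_k=d$ and the iteration is faithful, and let $\bar F_{d,k}$ indicate that $D_k=d$ and it is not. Define
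$$A_d(t)=\sum_{k\le t}\mathbf 1\{D_k<d\},\qquad U_d(t)=\sum_{k\le t}I_k\mathbf 1\{D_k<d\},\qquad V_d(t)=\sum_{k\le t}I_k\bar F_{d,k}.$$

*Step 1: estimates for one iteration.* The node $v_d$ has received $U_d(t)$ uniform increments by time $t$, so
$$q_d(t+1)\ge U_d(t)/(mt).\tag{3}$$
We need three further estimates.

(a) *Given the past and $D_k\ge d$, we have $G_k=1$ with probability at least $m^{1-n}Q_d(k)$.* Indeed, $\mathbf p_D=\mathbf x^*$ with probability $Q_d(k)$. Each $x_i^*$ is then a best reply in either kind of iteration. With probability at least $m^{1-n}$ the first $n-1$ players choose these replies, and any best reply of the last player completes an optimal profile.

(b) *For $d<n$, given the past and $F_{d,k}=1$, we have $G_k=1$ with probability at least $\frac\alpha2m^{-(n-1-d)}Q_{d+1}(k)$.* The conditioning event does not involve the coin, the tie-break at $v_d$, or the draws at $v_{d+1},\dots,v_{n-1}$. With probability $\alpha Q_{d+1}(k)$, we have a tree iteration in which all those draws follow $\mathbf x^*$. Then $x_{d+1}^*$ is a tree best reply of $v_d$, and for every tree best reply $a$, the sequence $(v_d,a)$ is a prefix of an optimal profile. Since $v_d$ did not draw $x_{d+1}^*$, its reply differs from its draw with probability at least $1/2$. The remaining $n-1-d$ coordinates of $\mathbf p_R$ are then uniform, which gives the estimate.

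(c) *Given the first $t$ iterations, $D_{t+1}<d$ has probability at least $V_d(t)/(2t)$.* Every iteration counted by $V_d(t)$ puts a unit of weight on an action other than $x_{j+1}^*$ at some $v_j$ with $j<d$. Thus $\sum_{j<d}(1-q_j(t+1))\ge V_d(t)/t$, and
$$1-\prod_{j<d}q_j(t+1)\ge1-e^{-V_d(t)/t}\ge V_d(t)/(2t).$$

*Step 2: a good event.* Write $K=s\Lambda$ and $z_d=\eta s(d+1)$. We may assume $\eta s\ge1$, since otherwise the bound is trivial. Consider the following inequalities for all $t\le K$, with $0\le d\le n$ in (4) and $0\le d<n$ in the others:
$$\sum_{k\le t}G_k\ge\tfrac12m^{1-n}\sum_{k\le t}\mathbf 1\{D_k\ge d\}Q_d(k)-z_d,\tag{4}$$
$$\sum_{k\le t}G_k\ge\tfrac\alpha4m^{-(n-1-d)}\sum_{k\le t}F_{d,k}Q_{d+1}(k)-z_d,\tag{5}$$
$$U_d(t)\ge\frac{\alpha}{4K}\sum_{k\le t}V_d(k-1)-z_d,\tag{6}$$
$$V_d(t)\ge\tfrac\alpha2\sum_{k\le t}\bar F_{d,k}-z_d,\tag{7}$$
$$U_d(t)\ge\big(1-\tfrac1{2n}\big)\alpha A_d(t)-nz_d.\tag{8}$$
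Each is an instance of Lemma 1(a). In (6), $\mathcal G_k$ contains the first $k-1$ iterations. In the others, it also contains the indicator for iteration $k$ that appears on the right. Inequalities (4)–(6) use (a)–(c), and (6)–(8) use the independence of the coin. We take $\epsilon=1/n$ in (8) and $\epsilon=1$ elsewhere.

All the inequalities hold together except with probability $5\sum_{d\ge0}e^{-z_d}\le10e^{-\eta s}$. Assume that they hold and that $T^*>K$. We derive a contradiction for a sufficiently small absolute $\eta$. Below, $c$ denotes positive absolute constants that do not depend on $\eta$.

*Step 3: choosing a node.* Let $N_j$ be the number of $k\le K$ with $D_k\ge j$, and put $\lambda=6/5$. Choose $d\in\{0,\dots,n\}$ to maximize $\lambda^dN_d$. Then
$$N_d\ge\lambda^{-d}K,\qquad N_j\le\lambda^{d-j}N_d\quad(j>d).$$
If $d=n$, then (4) gives $\eta s(n+1)\ge\frac12m^{1-n}\lambda^{-n}K\ge\frac s4(2/\lambda)^n$, which is false for small $\eta$. So $d<n$.

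At least $N_d-N_{d+1}\ge N_d/6$ iterations have $D_k=d$. Put $r=\lfloor N_d/24\rfloor$. Since $N_d\ge s\ge1/\eta\ge120$, we have
$$r\ge N_d/30\ge\lambda^{-d}K/30.$$
For $i=1,\dots,4$, let $t_i\le K$ be the time of the $(ir)$th iteration with $D_k=d$. Using $K\ge s\alpha^{-2}4^{n-1}$, we obtain, for small $\eta$,
$$\alpha r\ge\frac{\alpha^2r^2}{K}\ge\frac{s\,2^{n-1}}{900}\ge64n^2z_j\qquad(0\le j<n).\tag{9}$$

Let $d<j<n$ and $t_1\le t\le K$. Then $A_j(t)\ge r$ and $t-A_j(t)\le N_j\le30\lambda^{d-j}r$. By (8) and (9), $U_j(t)\ge(1-1/n)\alpha A_j(t)$. Hence (3) gives
$$q_j(t+1)\ge\frac\alpha m\cdot\frac{1-1/n}{1+30\lambda^{d-j}}.$$
Since $(1-1/n)^{n-1}\ge1/e$ and $\sum_{i\ge1}\lambda^{-i}<\infty$, multiplying over $j$ yields
$$Q_{d+1}(k)\ge c\,(\alpha/m)^{n-1-d}\qquad(t_1<k\le K).\tag{10}$$

*Step 4: two cases.* Exactly $r$ iterations in $(t_1,t_2]$ have $D_k=d$. Suppose first that at least half of them are faithful. Then (5) and (10) give
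$$\eta s(d+1)\ge c\,r\,\alpha^{n-d}m^{-2(n-1-d)}\ge c\,s\Big(\frac{m^2}{\alpha\lambda}\Big)^d.$$
For small $\eta$ this fails for every $d$.

Otherwise at least half are unfaithful, which forces $d\ge1$. By (7) and (9), $V_d(t_2)\ge\alpha r/8$. Since $t_3-t_2\ge r$, inequalities (6) and (9) give $U_d(t_3)\ge\alpha^2r^2/(64K)$. By (3),
$$q_d(k)\ge c\,\alpha^2\lambda^{-2d}/m\qquad(t_3<k\le K).$$
At least $r$ iterations in $(t_3,t_4]$ have $D_k\ge d$. So (4) and (10) give
$$\eta s(d+1)\ge c\,m^{1-n}\,r\,\frac{\alpha^2\lambda^{-2d}}m\Big(\frac\alpha m\Big)^{n-1-d}\ge c\,s\,\lambda^{-3d}\Big(\frac m\alpha\Big)^{d-1}.$$
Since $\lambda^3<2\le m/\alpha$, this also fails for every $d$ when $\eta$ is small. ■

*Proof of Theorem 4(ii).* Let $\mathcal X_i=\{0,\dots,m-1\}$ and $\mathbf x^*=(1,\dots,1)$. Put $u(\mathbf x^*)=1$ and
$$u(\mathbf x)=-\sum_{i=1}^n2^{-i}\mathbf 1\{x_i\ne0\}\qquad(\mathbf x\ne\mathbf x^*).$$
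Because $\sum_{j>i}2^{-j}<2^{-i}$, replies in both kinds of iteration are unique. A reply is 1 if $\mathbf x^*$ is among the profiles being compared, and is 0 otherwise.

Among the first $t$ iterations, let $U(t)$ count the tree iterations, $N(t)$ those in which the root draws 1, and $R(t)$ those in which player 1 replies 1. A player other than player 1 can reply 1 only when the root draws 1. Thus, in iteration $t+1$, each node other than the root draws 1 with probability at most
$$\frac{U(t)}{mt}+\frac{N(t)}t.\tag{11}$$

Put
$$\beta=\frac\alpha m,\qquad\gamma=\frac{\min\{1,2\alpha\}}m,\qquad t_0=\Big\lceil\frac{4n^2}\alpha\Big\rceil,\qquad K=\Big\lfloor\frac\Lambda{200}\Big\rfloor.$$
Then $\beta\le\gamma\le2\beta$, $\gamma\le\min\{\alpha,1/2\}$ and $t_0\le5n^2/\gamma$. Also $4^{n-1}\le\Lambda\le\beta^{-2n}\le\gamma^{-4n}$. As $n\ge3$, it follows that $\gamma^{n-2}\le\Lambda^{-1/12}$ and $n=O(\ln\Lambda)$. Therefore
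$$n^2\gamma^{n-2}\ln K=o(1),\tag{12}$$
where $o(1)$ refers to $\Lambda\to\infty$, uniformly in $n$, $m$ and α.

*Step 1: conditioning.* By Lemma 1(b), with probability at least $1/4$ the coins satisfy
$$U(t)\le2\alpha t\ \text{ for all }t,\qquad U(t)\le(1+1/n)\alpha t\ \text{ for all }t\ge t_0.$$
Fix any such sequence of coins. Given this sequence, $N(1)=R(1)=0$ has probability at least $1-1/m-m^{1-n}\ge1/4$. Condition on this event too, so that $T^*>1$. It suffices to show that now $P(T^*\le K)\le1/2$ for large Λ.

Let τ be the first $t$ with $N(t)>\beta t/n$. The deterministic numbers $h_t=\big(U(t)/(mt)+\beta/n\big)^{n-1}$ satisfy
$$h_t\le e\gamma^{n-1}\ \text{ for all }t,\qquad h_t\le e^2\beta^{n-1}\ \text{ for }t\ge t_0.$$
On $\{\tau>t\}$, the bound (11) shows that the continuation drawn after any given root action in iteration $t+1$ is all ones with probability at most $h_t$. In either kind of iteration, player 1 therefore replies 1 with probability at most $h_t$.

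Let $\phi_t$ be the probability that $\tau>t$ and the root draws 1 in iteration $t+1$. Then
$$\phi_t=\frac{E[R(t)\mathbf 1\{\tau>t\}]}t\le\frac1t\sum_{l=1}^{t-1}h_l\le\min\Big\{e\gamma^{n-1},\ e^2\beta^{n-1}+\frac{e\gamma^{n-1}t_0}t\Big\}.\tag{13}$$

*Step 2: the root rarely draws 1.* If $\tau\le K$, then the sum of $1/k$ over the iterations $k\le\tau$ in which the root draws 1 is at least $N(\tau)/\tau>\beta/n$. By Markov's inequality, (13) and (12),
$$P(\tau\le K)\le\frac n\beta\sum_{k=2}^K\frac{\phi_{k-1}}k\le2en\gamma^{n-2}\ln K=o(1).$$

*Step 3: the optimum is rarely the reply.* In a structured iteration, $\mathbf p_R=\mathbf x^*$ requires $\mathbf p_D=\mathbf x^*$. In a tree iteration there is one more possibility. The root draws an action other than 1, the continuation drawn after action 1 is all ones, and the $n-1$ uniform coordinates of $\mathbf p_R$ are also all ones. Hence, with $I_k$ indicating a tree iteration,
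$$P(T^*\le K)\le P(\tau\le K)+\sum_{t=1}^{K-1}h_t\big(\phi_t+I_{t+1}m^{1-n}\big).$$
The terms with $t<t_0$ total at most $2et_0\gamma^{n-1}=o(1)$. By (13) and $U(K)\le2\alpha K$, the other terms total at most
$$e^4\beta^{2n-2}K+e^3\gamma^{n-1}t_0\ln K+2e^2\alpha\beta^{n-1}m^{1-n}K\le(e^4+2e^2)\frac K\Lambda+o(1).$$
Thus $P(T^*\le K)\le0.35+o(1)$, which proves (ii).

The final assertion of the theorem follows from (i) and (ii), using $T^*\ge1$ when $\Lambda<\Lambda_0$. ■

**Remark 1.** The proof of Theorem 2 in Kiatsupaibul et al. (2024) asserts that every iteration succeeds with probability at least $(\alpha/m)^n$, independently of the past. Their resulting inequality (5) would give $E[T^*]\le(m/\alpha)^n$. Theorem 4(ii) shows that this fails when $m^{n-2}$ is large. The proof of (ii) also applies if tree replies are credited along $\mathbf p_R$, since the root's update and the bound (11) are unchanged. The qualitative conclusions of their theorem are correct and follow from Theorem 4(i). ◁

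## 5. Conclusion

We have characterized the finite games in which MCFP terminates, for every mixing parameter. Identical interest games always qualify, even without the auxiliary tree. The tree enlarges the class of games in which termination is guaranteed. In identical interest games with at least three players, it also replaces a worst case that is doubly exponential in $m$ by $\Theta(\alpha^{-n}m^{2n-2})$ iterations for an optimal equilibrium.

Several questions remain. Our lower bounds require three players, so the sharp orders for two players are not determined here. Theorem 2(ii) needs large action sets and leaves the case of binary actions open. Finally, Theorem 4(ii) concerns the time to an optimal pure NE. For α > 0, the worst-case time to the first pure NE may be smaller.
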